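# Exact Finite Termination of a Homotopy Algorithm for Gridless Sparse Recovery under Finite-Order Contact

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sliding Frank-Wolfe algorithm is known to solve the Beurling LASSO in finitely many iterations when the solution is unique, its certificate is non-degenerate and the local descents are exact. Courbot and Colicchio proposed a boosted version of it, and a homotopy for the constrained problem. We modify both algorithms and prove that they stop at an exact solution, in any dimension, under any one of three hypotheses: the kernel is $C^m$ and the certificate has contact of order at most $m$; the kernel is $C^\infty$ and some certificate has contact of finite order; or the kernel is $C^1$, finite-dimensional and definable. Uniqueness is not required, and the homotopy needs the hypothesis only at the final regularization parameter. Under the same hypotheses, descents stopped at a tolerance of order $\varepsilon^2$ give an $O(\varepsilon)$-optimal measure after a number of insertions that is bounded independently of $\varepsilon$. This bound is not explicit. A smooth example shows that the finite-order hypothesis cannot simply be dropped.

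**Key words.** Beurling LASSO, gridless sparse optimization, homotopy algorithm, finite termination, Łojasiewicz inequality

## 1. Introduction

### 1.1. Observation model and working hypotheses

We consider an observation $\mathbf y$ in a real Hilbert space $\mathcal H$, for instance $\mathcal H=\mathbb R^S$ for an image with $S$ pixels. It is a noisy version of
$$\Phi\mu=\int\varphi\,d\mu ,$$
where $\mu$ is an unknown measure on a parameter domain $\mathcal D\subset\mathbb R^D$. The domain is compact, convex and semialgebraic, typically a box, and is rescaled to have diameter at most $1$. The kernel $\varphi$ includes the point spread function (PSF) and is $C^1$ on a neighborhood of $\mathcal D$. We set $R=\max_{\mathcal D}\|\varphi\|>0$.

It is convenient to let each atom carry its sign. Let $X$ be the disjoint union of two copies of $\mathcal D$, with kernel $\varphi$ on the first and $-\varphi$ on the second. We still write $\varphi$ for this kernel. From now on, measures are nonnegative measures on $X$, and $|\mu|$ is the total mass. Taking $X=\mathcal D$ instead gives the problems with a positivity constraint, to which all the results apply.

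### 1.2. Gridless sparse recovery

Given a noise level $e>0$, the constrained Beurling LASSO (BLASSO) is
$$\min_\mu\ |\mu|\quad\text{subject to}\quad\|\mathbf y-\Phi\mu\|\le e, \tag{$\mathcal P_1$}$$
and its penalized form, for $\lambda>0$, is
$$\min_\mu\ C_\lambda(\mu),\qquad C_\lambda(\mu)=\tfrac12\|\mathbf y-\Phi\mu\|^2+\lambda|\mu|. \tag{$\mathcal P_\lambda$}$$

The solvers of [5, 6] alternate between inserting an atom, which requires a global maximization, and moving the current atoms by a local descent. Denoyelle, Duval, Peyré and Soubies [10] proved that their variant, Sliding Frank-Wolfe (SFW), stops after finitely many iterations if the solution is unique and its certificate is non-degenerate. Courbot and Colicchio [9, Proposition 2.1] stated the same property for a boosted variant, BSFW, which omits most descents.

Non-degeneracy is also the setting of the hybrid method of Flinth, de Gournay and Weiss [11], of the local gradient inequality of Chizat [8], and of the quadratically convergent inexact method of Hnatiuk and Walter [12]. It requires that the certificate saturate only on the support, with nonsingular Hessians there. It thus excludes the values of $\lambda$ at which an atom appears or splits.

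### 1.3. Homotopy

Since $e$ is easier to choose than $\lambda$, the homotopy of [9] solves $(\mathcal P_\lambda)$ for decreasing values of $\lambda$ until the residual falls below $e$. Its finite termination is the subject of [9, Proposition 3.1], and the method was extended to Poisson data in [15]. The output is feasible for $(\mathcal P_1)$, but is not a solution of it (see section 3.1). Root finding on the Pareto frontier [1, 17] approaches the correct parameter, in general only in the limit.

### 1.4. This paper

We strengthen the two termination statements of [9] in three ways.

- Uniqueness and non-degeneracy are replaced by any one of the hypotheses (H1)–(H3) of section 2.1. Non-degeneracy is a special case of (H1) with $m=2$.
- The homotopy ends at an exact solution of $(\mathcal P_1)$, with no hypothesis at the intermediate values of $\lambda$.
- The descents may be inexact. The number of insertions stays bounded as the requested accuracy tends to zero.

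Both algorithms have to be modified, because neither statement holds for the algorithms as printed in [9]. Section 2 treats $(\mathcal P_\lambda)$ and section 3 treats $(\mathcal P_1)$. Section 4 gives kernels for which the hypotheses hold for all data, and counterexamples. The proofs are in the appendices.

## 2. The boosted solver without non-degeneracy

### 2.1. Certificates and local optimality

For a measure $\mu$ and a real number $\lambda$, put
$$g_{\mu,\lambda}(\theta)=\lambda-\langle\mathbf y-\Phi\mu,\varphi(\theta)\rangle .$$
For $\lambda>0$, $\mu$ solves $(\mathcal P_\lambda)$ if and only if $g_{\mu,\lambda}\ge0$ and $\int g_{\mu,\lambda}\,d\mu=0$.

Let $N(\theta)$ be the normal cone of $\mathcal D$ at $\theta$. The *slope* of a function $g$ is $|\nabla g|_{\mathcal D}(\theta)=\operatorname{dist}(-\nabla g(\theta),N(\theta))$, the norm of its projected gradient. We use the *excess* and the *defect*
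$$E_\lambda(\mu)=\max_X(-g_{\mu,\lambda}),\qquad \Delta_\lambda(\mu)=\int\big(|g_{\mu,\lambda}|+|\nabla g_{\mu,\lambda}|_{\mathcal D}\big)\,d\mu .$$
The excess is a global quantity. The defect involves only the current atoms, and it vanishes at every stationary point of $C_\lambda$ with respect to weights and positions.

All solutions $\mu^*$ of $(\mathcal P_\lambda)$ have the same image $u^*=\Phi\mu^*$ and the same mass $\tau^*$. A *certificate* is a function $\eta=\langle p,\varphi\rangle$, with $p\in\mathcal H$, such that $\eta\le1$ on $X$ and $\langle p,u^*\rangle=\tau^*$. The canonical certificate $\eta_\lambda$ is given by $p=(\mathbf y-u^*)/\lambda$.

A certificate has *contact of order at most $m$*, for an integer $m\ge1$, if there are a finite set $Z\subset X$ and $c_0>0$ such that
$$1-\eta(\theta)\ge c_0\operatorname{dist}(\theta,Z)^m\qquad\text{for all }\theta\in X. \tag{2.1}$$
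Distances are measured within each copy of $\mathcal D$, and we take $Z$ to meet each copy. This is harmless, since enlarging $Z$ preserves (2.1).

We will assume one of the following.

- **(H1)** For some $m$, $\varphi$ is $C^m$ and $\eta_\lambda$ has contact of order at most $m$.
- **(H2)** $\varphi$ is $C^\infty$ and some certificate has contact of finite order.
- **(H3)** $\mathcal H=\mathbb R^S$ and $\varphi$ is definable in an o-minimal expansion of the real field.

These hypotheses allow several solutions, atoms on the boundary, and saturation points that carry no mass. Under (H2) nothing is asked of $\eta_\lambda$ itself. Hypothesis (H3) covers $C^1$ kernels built from algebraic operations, exponentials and logarithms [19].

### 2.2. Scheduling the descents

In [9], BSFW starts a descent only when the excess is nonpositive. After an exact fit of the weights, this means that the iterate is already optimal. The descent may therefore never start, even in the non-degenerate case (Proposition 4.2). We run the descents on a prescribed schedule instead.

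**Algorithm 2.1** (BSFW with scheduled descents).

*Input:* $\mathbf y$, $\lambda$, a tolerance $\varepsilon\ge0$, an infinite set $\mathcal K$ of positive integers.

*Initialization:* $\mu=0$ and $\delta=\varepsilon^2/(72R^2)$.

For $k=1,2,\dots$:

1. If $E_\lambda(\mu)\le\varepsilon$, return $\mu$.
2. Add a maximizer of $\langle\mathbf y-\Phi\mu,\varphi\rangle$ to the atoms.
3. Minimize $C_\lambda$ over the weights.
4. If $k\in\mathcal K$, run a descent on weights and positions. It may return any finitely supported $\mu$ with no larger objective and $\Delta_\lambda(\mu)\le\delta$.
5. Discard the atoms of zero weight.

With $\varepsilon=0$ and a descent at every iteration, this is SFW. The proofs are unchanged if step 3 may also change the signs. For $\varepsilon>0$, step 4 can be carried out by finitely many projected gradient steps with an Armijo search, since the projected gradients then tend to zero [7].

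### 2.3. Convergence analysis

Write $G(\mu)=C_\lambda(\mu)-\min C_\lambda$.

**Proposition 2.1** (Finite termination of the boosted solver). *Assume (H1), (H2) or (H3). There is an integer $K\ge1$, independent of $\varepsilon$ and $\mathcal K$, such that Algorithm 2.1 stops after at most $\min\{k\in\mathcal K:k\ge K\}$ insertions. Its output satisfies $G(\mu)\le\tau^*\varepsilon+\delta$. For $\varepsilon=0$, the output solves $(\mathcal P_\lambda)$.*

For example, the schedule $\mathcal K=\{1,2,4,\dots\}$ uses at most $2K$ insertions and $2+\log_2K$ descents.

The proof, in Appendix B, rests on the following inequality. Near the optimal value, it bounds the global gap by the local defect, whatever the number of atoms.

**Proposition 2.2** (Gap inequality). *Assume (H1), (H2) or (H3). There is $G_0>0$ such that, for every finitely supported $\mu$ with $G(\mu)\le G_0$ and every real $\ell$ with $|\ell|\le2R\sqrt{G(\mu)}$,*
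$$G(\mu)\le4\,\Delta_{\lambda+\ell}(\mu)+4\,|\ell|\,\big||\mu|-\tau^*\big| . \tag{2.2}$$

Proposition 2.1 uses only $\ell=0$. The shift $\ell$ serves the homotopy, where $\lambda$ varies.

Proposition 2.2 is proved in Appendix A. Differentiating along a definable curve is the classical route to inequalities of Łojasiewicz type [4, 14]. In particular, the case of (H3) with exact descents is close to the known finiteness of the set of critical values of a definable function [4]. Replacing a function by a Taylor polynomial under a growth condition is the idea behind the sufficiency of jets [13].

Two further difficulties arise here. The number of atoms is not bounded, and under (H2) the function $1-\eta_\lambda$ may be flat and oscillating. We handle the latter by separating the atoms at a polynomially small distance from $Z$ from all the others, which are varied only through their aggregate.

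## 3. Homotopy embedding with an exact ending

### 3.1. Motivation

We assume throughout this section that
$$\inf_\mu\|\mathbf y-\Phi\mu\|<e<\|\mathbf y\|. \tag{3.1}$$
The first inequality is Slater's condition, so $(\mathcal P_1)$ has a Lagrange multiplier. The second makes this multiplier nonzero. Hence there is $\lambda^*>0$ such that $(\mathcal P_1)$ and $(\mathcal P_{\lambda^*})$ have the same solutions, all with residual norm exactly $e$. In this section $u^*$, $\tau^*$ and $G$ refer to $\lambda^*$.

A measure whose residual norm is smaller than $e$, such as the output in [9], can be scaled down and remain feasible. It is therefore not a solution. An exact method has to find $\lambda^*$ together with the atoms.

### 3.2. Homotopy for the constrained problem

We decrease $\lambda$ geometrically until the current atoms can meet the constraint. From then on, the parameter is read from the iterate:
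$$\lambda(\mu)=\langle\mathbf y-\Phi\mu,\Phi\mu\rangle/|\mu| .$$
We call $\mu$ *tight* if $\|\mathbf y-\Phi\mu\|=e$ and $\lambda(\mu)\ge0$. Equivalently, $\mu$ is feasible and no smaller multiple of it is.

**Algorithm 3.1** (Homotopy solving $(\mathcal P_1)$).

*Input:* $\mathbf y$, $e$, $c>0$, and $\varepsilon$, $\mathcal K$ as before.

*Initialization:* $\mu=0$, $\lambda=\max_X\langle\mathbf y,\varphi\rangle$ and $\delta=\varepsilon^2/(72R^2)$.

*First phase.* While $\|\mathbf y-\Phi\mu\|>e$:

1. If $E_\lambda(\mu)>c\lambda$, add a maximizer of $\langle\mathbf y-\Phi\mu,\varphi\rangle$ to the atoms. Otherwise divide $\lambda$ by $1+c$.
2. Minimize $C_\lambda$ over the weights.

*Second phase.* Scale $\mu$ down until it is tight. Then, for $k=1,2,\dots$:

3. If $E_{\lambda(\mu)}(\mu)\le\varepsilon$, return $\mu$.
4. Add a maximizer of $\langle\mathbf y-\Phi\mu,\varphi\rangle$ to the atoms.
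5. Minimize $|\mu|$ over the weights, subject to $\|\mathbf y-\Phi\mu\|\le e$.
6. If $k\in\mathcal K$, run a descent on weights and positions for the same constrained problem. It may return any finitely supported tight $\mu$ with no larger mass and $\Delta_{\lambda(\mu)}(\mu)\le\delta$.
7. Discard the atoms of zero weight.

Every local minimizer of the problem in step 6 is tight and has zero defect. Indeed, the Fritz John conditions give $a,b\ge0$, not both zero, such that $a-b\langle\mathbf y-\Phi\mu,\varphi\rangle$ has zero value and zero slope on the support. Since $\mu\neq0$, we have $b>0$, and integrating against $\mu$ gives $a/b=\lambda(\mu)$.

### 3.3. Convergence analysis

**Proposition 3.1** (Exact finite termination of the homotopy). *Assume (3.1), and that (H1), (H2) or (H3) holds at $\lambda^*$. There is an integer $K\ge1$, independent of $\varepsilon$ and $\mathcal K$, such that the first phase of Algorithm 3.1 has at most $K$ iterations and the second makes at most $\min\{k\in\mathcal K:k\ge K\}$ insertions. The output satisfies*
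$$\|\mathbf y-\Phi\mu\|=e,\qquad(1-\varepsilon/M_0)\,|\mu|\le\tau^*,$$
*where $M_0>0$ depends only on $\Phi$, $\mathbf y$ and $e$. For $\varepsilon=0$, the output solves $(\mathcal P_1)$ and $\lambda(\mu)=\lambda^*$.*

The proof is in Appendix B.

## 4. Examples

The statements of this section are proved in Appendix C.

### 4.1. Kernels covered by the hypotheses

**Proposition 4.1.**

1. *The generalized Gaussian atoms of [9], with pixel values $\exp(-\|\mathbf m-\mathbf s\|^d/(2\sigma^d))$ and any PSF, satisfy (H3) on every compact box of parameters $(\mathbf m,\sigma,d)$ on which $\sigma>0$ and $d>1$.*
2. *If $\varphi$ is real analytic, with values in any Hilbert space, (H2) holds as soon as some certificate equals $1$ at only finitely many points. For $D=1$, it holds whenever $\eta_\lambda$ is not identically $1$ or $-1$ on $\mathcal D$.*
3. *Let $\mathcal D$ be a box and $\varphi_0\in C^\infty(\mathbb R^D,\mathbb R^S)$. There is $q=q(D,S)$ such that, for almost every polynomial map $Q$ of degree at most $q$, the kernel $\varphi_0+Q$ satisfies (H1) simultaneously for all $\mathbf y$ and all $\lambda>0$.*

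In cases 1 and 3, Proposition 2.1 thus holds for all data, and Proposition 3.1 for all data satisfying (3.1).

Orders above two are needed even when the certificate may be chosen freely. Take $\varphi(\theta)=(1-\theta^4+e^{-1/\theta^2}\sin(1/\theta),\ \theta)$ on $[-\frac12,\frac12]$, with $\mathbf y=(2,0)$ and $\lambda=1$. The solution is $\delta_0$. The conditions $\eta(0)=1$ and $\eta'(0)=0$ leave a single certificate, whose contact has order four. This kernel is not definable, and (H1) applies with $m=4$.

### 4.2. Counterexamples

**Proposition 4.2.** *In each of the following examples $D=1$, $\mathcal H=\mathbb R^2$, and $(\mathcal P_\lambda)$ has a unique solution. It consists of one interior atom, which is the only saturation point of $\eta_\lambda$.*

1. *There is a polynomial kernel with a non-degenerate certificate for which BSFW, as printed in [9], never stops.*
2. *There is a $C^\infty$ kernel for which Algorithm 2.1 with $\varepsilon=0$ never stops, for any schedule and any descent that leaves local minimizers in place.*
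3. *For every $m\ge2$, there is a $C^{m-1}$ kernel with Lipschitz derivative of order $m-1$ such that $\eta_\lambda$ has contact of order at most $m$ and the conclusion of Proposition 2.2 fails.*

## 5. Discussion

For sufficiently smooth kernels, finite termination holds under any finite order of contact. It then extends to the constrained problem and to inexact descents. Proposition 4.2 shows that it can fail for flat contact, and that the smoothness in (H1) is sharp for the gap inequality.

The threshold $G_0$ is obtained by contradiction, so we have no explicit value for $K$. As in [9, 10], the analysis takes the insertion step and the convex weight fits to be exact.

## References

[1] A. Y. Aravkin, J. V. Burke, D. Drusvyatskiy, M. P. Friedlander, and S. Roy, *Level-set methods for convex optimization*, Math. Program., 174 (2019).

[2] E. Bierstone and P. D. Milman, *Semianalytic and subanalytic sets*, Publ. Math. IHÉS, 67 (1988).

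[3] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[4] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, *Clarke subgradients of stratifiable functions*, SIAM J. Optim., 18 (2007).

[5] N. Boyd, G. Schiebinger, and B. Recht, *The alternating descent conditional gradient method for sparse inverse problems*, SIAM J. Optim., 27 (2017).

[6] K. Bredies and H. K. Pikkarainen, *Inverse problems in spaces of measures*, ESAIM Control Optim. Calc. Var., 19 (2013).

[7] P. H. Calamai and J. J. Moré, *Projected gradient methods for linearly constrained problems*, Math. Program., 39 (1987).

[8] L. Chizat, *Sparse optimization on measures with over-parameterized gradient descent*, Math. Program., 194 (2022).

[9] J.-B. Courbot and B. Colicchio, *A fast homotopy algorithm for gridless sparse recovery*, preprint hal-02940848v2, 2020.

[10] Q. Denoyelle, V. Duval, G. Peyré, and E. Soubies, *The sliding Frank–Wolfe algorithm and its application to super-resolution microscopy*, Inverse Problems, 36 (2019).

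[11] A. Flinth, F. de Gournay, and P. Weiss, *On the linear convergence rates of exchange and continuous methods for total variation minimization*, Math. Program., 190 (2021).

[12] A. Hnatiuk and D. Walter, *Lazifying point insertion algorithms in spaces of measures*, arXiv:2508.03459.

[13] T.-C. Kuo, *On $C^0$-sufficiency of jets of potential functions*, Topology, 8 (1969).

[14] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier, 48 (1998).

[15] M. Lazzaretti, C. Estatico, A. Melero, and L. Calatroni, *Off-the-grid regularisation for Poisson inverse problems*, arXiv:2404.00810.

[16] J.-C. Tougeron, *Idéaux de fonctions différentiables*, Springer, 1972.

[17] E. van den Berg and M. P. Friedlander, *Probing the Pareto frontier for basis pursuit solutions*, SIAM J. Sci. Comput., 31 (2009).

[18] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

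[19] A. J. Wilkie, *Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function*, J. Amer. Math. Soc., 9 (1996).

## Appendix A. The gap inequality

### A.1. Definable curves

We use three standard facts about o-minimal structures [18], of which the semialgebraic sets are an example.

- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable family of nonempty sets has a definable selection.
- A definable real function on $(0,t_1)$ is $C^1$ and monotone near $0$, and its derivative is definable.

We also use that a positive semialgebraic function of $B\in[1,\infty)$ is at least $B^{-L}$, for some $L>0$ and all large $B$ [3, section 2.6].

Write $\dot f=t\,df/dt$. If $f$ is a bounded definable function of $t$ with values in a Euclidean space, then as $t\to0^+$,
$$f=O(t^\alpha)\ \Longrightarrow\ \dot f=\alpha f+o(t^\alpha)\qquad\text{for }\alpha\in\{0,\tfrac12,1\}, \tag{A.1}$$
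$$\|\dot f\|\le\|f\|+o(t). \tag{A.2}$$

It suffices to check these for scalar $f$. The function $\dot f$ has a limit in $[-\infty,\infty]$, and a nonzero limit would make $f$ unbounded. This proves (A.1) for $\alpha=0$, and the other cases follow by considering $f/t^\alpha$.

If $f=O(t)$, or if $f$ has a nonzero limit, (A.2) follows from (A.1). Otherwise $|f|\to0$ and $|f|/t\to\infty$. Near $0$, $|f|$ is then increasing in $t$ and $|f|/t$ is decreasing, which gives $0\le t\,d|f|/dt\le|f|$.

### A.2. A finite-dimensional model

Fix a Euclidean space $V$, a vector $u^*\in V$, a number $\tau^*$ and a finite index set $I$. For each $i\in I$, fix $z_i\in\mathcal D$ and $C^1$ maps $s_i$ and $\psi_i$ on a neighborhood of $\mathcal D$, with values in $\mathbb R$ and $V$ respectively. All these maps are assumed definable in one o-minimal structure.

A *configuration* consists of weights $w_i\ge0$, points $x_i\in\mathcal D$, vectors $\xi,b\in V$ and numbers $W,\sigma,\ell$. In the application, $W$, $b$ and $\sigma$ aggregate the atoms far from $Z$. Put
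$$v=\sum_iw_i\psi_i(x_i)+b-u^*,\qquad \Gamma=\tfrac12\|v\|^2+\sum_iw_is_i(x_i)+\sigma,$$
$$g_i=s_i+\ell+\langle\xi,\psi_i\rangle,\qquad\kappa=\sum_iw_i+W-\tau^* .$$
For $t\in(0,1]$ and $B\ge1$, the configuration is *$(t,B)$-admissible* if
$$\|\xi\|^2\le2t,\qquad\|\xi-v\|\le\tfrac{\sqrt t}{100},\qquad0\le\sigma\le t,\qquad0.99\,t\le\Gamma\le2t, \tag{A.3}$$
$$w_i\le B\ \ (i\in I),\qquad\|b\|+|W|+|\ell|\le B\sqrt t, \tag{A.4}$$
$$\sum_iw_i\Big(|g_i(x_i)|+|x_i-z_i|\,|\nabla g_i|_{\mathcal D}(x_i)\Big)+\big|\sigma+\ell W+\langle\xi,b\rangle\big|+|\ell\kappa|\le\frac t3 . \tag{A.5}$$

**Lemma A.1.** *For each $B$, the values of $t$ for which a $(t,B)$-admissible configuration exists are bounded away from $0$. If all $s_i$ and $\psi_i$ are polynomials, there is $L>0$ such that these values are at least $B^{-L}$ for all large $B$.*

*Proof.* Suppose the first claim fails for some $B$. The set of these values of $t$ is definable, so it contains an interval $(0,t_1)$. Select an admissible configuration definably in $t$. After reducing $t_1$, it is a $C^1$ function of $t$, and all its components are bounded. The chain rule gives
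$$\dot\Gamma=\langle v-\xi,\dot v\rangle+\sum_i\big(\dot w_i\,g_i(x_i)+w_i\nabla g_i(x_i)\cdot\dot x_i\big)-\ell\dot\kappa+\big(\dot\sigma+\ell\dot W+\langle\xi,\dot b\rangle\big).$$
We bound the four terms in turn.

By (A.2) and (A.3), $\|\dot v\|\le\frac32\sqrt t+o(t)$. The first term is thus at most $t/50$ for small $t$.

For $n\in N(x_i(t))$, the function $t'\mapsto n\cdot x_i(t')$ is maximal at $t'=t$, so $n\cdot\dot x_i=0$. Hence $|\nabla g_i(x_i)\cdot\dot x_i|\le|\nabla g_i|_{\mathcal D}(x_i)\,|\dot x_i|$. Apply (A.2) to $w_i$ and to $x_i-z_i$. Since $w_i$, $g_i$ and $\nabla g_i$ are bounded, the second term is at most the sum over $i$ in (A.5), plus $o(t)$.

By (A.2), the third term is at most $|\ell\kappa|+o(t)$.

For the last term, apply (A.1) to $\sigma$ with $\alpha=1$, and to $W$ and $b$ with $\alpha=\frac12$. Since $\ell$ and $\xi$ are $O(\sqrt t)$, this term equals
$$\tfrac12\sigma+\tfrac12\big(\sigma+\ell W+\langle\xi,b\rangle\big)+o(t).$$

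With (A.5) and $\sigma\le t$, we obtain $\dot\Gamma\le(\frac1{50}+\frac13+\frac12)t+o(t)\le0.86\,t+o(t)$. But (A.1) and (A.3) give $\dot\Gamma=\Gamma+o(t)\ge0.99\,t+o(t)$, a contradiction.

For polynomial data, admissibility is a semialgebraic condition on $t$, $B$ and the configuration. The infimum of the admissible $t$, set to $1$ if there is none, is then a positive semialgebraic function of $B$. This gives the second claim. ∎

### A.3. Proof of Proposition 2.2

Let $s=\lambda(1-\eta_\lambda)\ge0$ and $\nu=\Phi\mu-u^*$. Expanding the square, and using $\int s\,d\mu^*=0$, gives
$$G(\mu)=\tfrac12\|\nu\|^2+\int s\,d\mu,\qquad g_{\mu,\lambda+\ell}=s+\ell+\langle\nu,\varphi\rangle. \tag{A.6}$$

Suppose the proposition is false. Then there is a sequence of pairs $(\mu,\ell)$, whose index we omit, such that $t=G(\mu)\to0$, $|\ell|\le2R\sqrt t$ and
$$\Delta_{\lambda+\ell}(\mu)+|\ell|\,\big||\mu|-\tau^*\big|<t/4. \tag{A.7}$$
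In particular $t>0$. The masses are bounded because $\lambda|\mu|\le C_\lambda(\mu)$. Write $g=g_{\mu,\lambda+\ell}$.

We use Carathéodory's theorem in the following form. Given $n$ real functions and a finitely supported $\mu\ge0$, some nonnegative measure with at most $n$ atoms gives them the same integrals as $\mu$. Allowing zero weights, we write it as $\sum_{i=1}^nw_i\delta_{x_i}$. Along a subsequence, each $x_i$ stays in one copy of $\mathcal D$.

**Case (H3).** Apply Carathéodory's theorem to the $S$ coordinates of $\varphi$ and to the functions $1$, $s$ and $|g|+|\nabla g|_{\mathcal D}$. Take $V=\mathcal H$, $\xi=\nu$, $b=0$ and $W=\sigma=0$. Let $\psi_i=\varphi$ and $s_i=s$ on the copy containing $x_i$, and fix any $z_i\in\mathcal D$.

Then $v=\nu$, $\Gamma=t$, $g_i=g$ and $|x_i-z_i|\le1$. By (A.6) and (A.7), the configuration is $(t,B)$-admissible for a fixed $B$. This contradicts Lemma A.1.

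**Cases (H1) and (H2).** Let $\eta=\langle p,\varphi\rangle$ be the certificate satisfying (2.1), and let $d=\operatorname{dist}(\cdot,Z)\le1$.

*First step: concentration near $Z$.* Under (H1), $s\ge\lambda c_0d^m$. Under (H2), put $p'=\mathbf y-u^*-\lambda p$. Then $\lambda(1-\eta)=s+\langle p',\varphi\rangle$ and $\langle p',u^*\rangle=0$, so that
$$\lambda\int(1-\eta)\,d\mu=\int s\,d\mu+\langle p',\nu\rangle .$$
By (A.6), we conclude that
$$\int d^m\,d\mu=O(t)\ \text{ under (H1)},\qquad\int d^m\,d\mu=O(\sqrt t)\ \text{ under (H2)}. \tag{A.8}$$

*Second step: a bounded number of atoms.* Let $V_0$ be the span of $u^*$ and of the partial derivatives of $\varphi$ of orders $0$ to $m$ at the points of $Z$. Let $\Pi$ be the orthogonal projection onto $V_0+\mathbb R\nu$. We identify this space isometrically with a subspace of the fixed space $V=V_0\oplus\mathbb R$, by a map that is the identity on $V_0$.

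Apply Carathéodory's theorem to the coordinates of $\Pi\varphi$ and to the functions $1$, $s$, $d^m$ and $|g|+|\nabla g|_{\mathcal D}$. Here $g$ remains the function attached to the original $\mu$. We obtain $n=\dim V+4$ weighted points, with
$$\sum_iw_i\,\Pi\varphi(x_i)=u^*+\nu. \tag{A.9}$$
Along a subsequence, each $x_i$ has a fixed nearest point $z_i\in Z$. Put $d_i=|x_i-z_i|$.

*Third step: near and far atoms.* We choose a fixed set $I$ of near atoms and fixed polynomials $s_i$, $i\in I$. Let $W=\sum_{i\notin I}w_i$ denote the mass of the other atoms.

Under (H1), pass to a subsequence along which every $d_i$ converges, and let $I=\{i:d_i\to0\}$. Let $s_i$ be the Taylor polynomial of $s$ of order $m$ at $z_i$. By (A.8), $W=O(t)$.

Under (H2), pass to a subsequence along which every ratio $\log d_i/\log t$ converges in $[0,\infty]$, the ratio being $\infty$ when $d_i=0$. Let $I$ be the set of indices with a nonzero limit. There is $a>0$ such that eventually $d_i\le t^a$ for all $i\in I$. Let $s_i$ be the Taylor polynomial of $s$ at $z_i$ of a fixed order greater than $1/a$. For $i\notin I$ we have $d_i=t^{o(1)}$, so (A.8) gives $W\le t^{1/2-o(1)}$.

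In both cases, let $\psi_i$ be the Taylor polynomial of $\varphi$ of order $m$ at $z_i$. It takes its values in $V_0$. We claim that
$$\sum_{i\in I}w_i\big(|s-s_i|+d_i|\nabla(s-s_i)|\big)(x_i)=o(t), \tag{A.10}$$
$$\sum_{i\in I}w_i\big(\|\varphi-\psi_i\|+d_i\|\nabla(\varphi-\psi_i)\|\big)(x_i)=o(\sqrt t). \tag{A.11}$$
In (A.11), and in (A.10) under (H1), each bracket is $o(d_i^m)$ by Taylor's theorem, and (A.8) applies. In (A.10) under (H2), each bracket is $o(t)$ by the choice of the order, and the weights are bounded.

*Fourth step: admissibility.* Keep the atoms of $I$, and set
$$\xi=\nu,\qquad b=\sum_{i\notin I}w_i\,\Pi\varphi(x_i),\qquad\sigma=\sum_{i\notin I}w_i\,s(x_i).$$
By (A.9) and (A.11),
$$\xi-v=\sum_{i\in I}w_i\,\Pi(\varphi-\psi_i)(x_i)=o(\sqrt t).$$
Together with (A.6) and (A.10), this gives $\Gamma=t+o(t)$. Also $\|\xi\|^2\le2t$ and $0\le\sigma\le t$. Hence (A.3) eventually holds.

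Next, $\kappa=|\mu|-\tau^*$, and
$$g-g_i=s-s_i+\langle\nu,\varphi-\psi_i\rangle,\qquad\sigma+\ell W+\langle\xi,b\rangle=\sum_{i\notin I}w_i\,g(x_i).$$
The slope is a $1$-Lipschitz function of the gradient, and $d_i\le1$. By (A.10) and (A.11), the left side of (A.5) is therefore at most the left side of (A.7), plus $o(t)$. Hence (A.5) eventually holds.

It remains to check (A.4), using $\|b\|\le RW$. Under (H1), it holds with a fixed $B$, which contradicts the first claim of Lemma A.1.

Under (H2), let $L$ be the exponent that the lemma gives for our fixed polynomials. Since $W\le t^{1/2-o(1)}$, (A.4) eventually holds with $B=t^{-1/(2L)}$. The lemma then gives $t\ge B^{-L}=\sqrt t$, which is impossible for $t<1$. ∎

## Appendix B. Finite termination of the two algorithms

### B.1. Proof of Proposition 2.1

Write $g=g_{\mu,\lambda}$ and $E=E_\lambda(\mu)$. Whenever step 1 is reached, $\int g\,d\mu\le\delta$. Indeed, this integral vanishes at $\mu=0$ and after a weight fit, and it is at most the defect after a descent. By convexity,
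$$G(\mu)\le\int g\,d(\mu-\mu^*)\le\delta+\tau^*E. \tag{B.1}$$
This proves the claim about the output.

An insertion takes place only if $E>\varepsilon$, and then $\delta\le E^2/(72R^2)$. By (B.1), there is $E_0>0$, independent of $\varepsilon$, such that $E\ge E_0$ at every insertion made while $G(\mu)>G_0$.

Giving the new atom the weight $E/R^2$ lowers $C_\lambda$ by at least $E^2/(2R^2)$, and step 3 does at least as well. The objective starts at $\|\mathbf y\|^2/2$, never increases, and is nonnegative. Thus $G(\mu)\le G_0$ once $K=\lfloor R^2\|\mathbf y\|^2/E_0^2\rfloor+1$ insertions have been made.

After a descent at an iteration $k\ge K$, Proposition 2.2 with $\ell=0$ gives $G(\mu)\le4\delta$. By (A.6) and $s\ge0$,
$$E\le R\|\nu\|\le R\sqrt{8\delta}\le\varepsilon .$$
The next test therefore stops the algorithm. ∎

### B.2. Proof of Proposition 3.1

Write $r=\mathbf y-\Phi\mu$, $\tau=|\mu|$ and $M=\max_X\langle r,\varphi\rangle$. By (3.1), some nonzero measure $\mu^\circ$ has residual norm $e^\circ<e$. Put $M_0=e(e-e^\circ)/|\mu^\circ|$. If $\|r\|\ge e$ and $\langle r,\Phi\mu\rangle\ge0$, then
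$$M|\mu^\circ|\ge\langle r,\Phi\mu^\circ\rangle\ge\langle r,\mathbf y\rangle-\|r\|e^\circ\ge\|r\|(\|r\|-e^\circ),\qquad\text{so}\quad M\ge M_0. \tag{B.2}$$

*First step: the first phase.* Initially and after each weight fit, $\langle r,\Phi\mu\rangle=\lambda\tau\ge0$. So (B.2) applies whenever step 1 is reached, and the initial $\lambda$ is at least $M_0$. The parameter is decreased only when $(1+c)\lambda\ge M\ge M_0$. It therefore stays at least $\underline\lambda=M_0/(1+c)^2$, which bounds the number of decreases.

Each insertion lowers $C_\lambda(\mu)$ by at least $c^2\underline\lambda^2/(2R^2)$, and decreasing $\lambda$ does not raise it. This bounds the number of insertions. The phase ends with $\tau\le\bar\tau=\|\mathbf y\|^2/(2\underline\lambda)$.

*Second step: the output.* In the second phase the mass never increases, and every iterate is tight. Let $r^*=\mathbf y-u^*$. Since $\|r\|=\|r^*\|=e$, we have $\langle r,u^*-\Phi\mu\rangle=\langle r,r-r^*\rangle\ge0$. Hence
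$$\lambda(\mu)\,\tau\le\langle r,u^*\rangle\le M\tau^*. \tag{B.3}$$
At termination $\lambda(\mu)\ge M-\varepsilon$. With (B.2), this gives $(1-\varepsilon/M_0)\tau\le\tau^*$. For $\varepsilon=0$, the output is feasible and has minimal mass. It then solves $(\mathcal P_{\lambda^*})$, so $\lambda(\mu)=\lambda^*$.

*Third step: progress of an insertion.* Let $h=\tau-\tau^*$, let $\theta$ be the inserted point, and for $\alpha\in[0,1]$ consider
$$\mu'=(1-\alpha)\mu+\alpha(\tau-h/2)\,\delta_\theta .$$
Its mass is $\tau-\alpha h/2$. By (B.2) and (B.3),
$$\|\mathbf y-\Phi\mu'\|^2-e^2\le2\alpha\big(\lambda(\mu)\tau-M(\tau-h/2)\big)+4\alpha^2R^2\tau^2\le-\alpha M_0h+4\alpha^2R^2\bar\tau^2 .$$
So $\mu'$ is feasible for $\alpha=\min\{1,M_0h/(4R^2\bar\tau^2)\}$, and step 5 lowers the mass by at least $\alpha h/2$. Consequently, for every $h_0>0$, we have $h\le h_0$ after a number of insertions that is bounded independently of $\varepsilon$ and $\mathcal K$.

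*Fourth step: the last descent.* Let $\mu$ be the output of a descent, with $h\le h_0$. Its residual norm is $e$, so $G=G(\mu)=\lambda^*h$. Put $\ell=\lambda(\mu)-\lambda^*$. Integrating the second identity of (A.6) against $\mu$ gives
$$\ell\tau=-\int s\,d\mu-\langle\nu,\Phi\mu\rangle,\qquad\text{so}\quad|\ell|\le G/\tau^*+R\sqrt{2G}.$$
We can thus fix $h_0$, independently of $\varepsilon$ and $\mathcal K$, so small that
$$G\le G_0,\qquad|\ell|\le\tfrac32R\sqrt G,\qquad|\ell|\le\lambda^*/8 .$$
Proposition 2.2 at $\lambda^*$ gives $G\le4\delta+4|\ell|h\le4\delta+G/2$, that is, $G\le8\delta$. Finally $M\le\lambda^*+R\|\nu\|$, and therefore
$$E_{\lambda(\mu)}(\mu)=M-\lambda(\mu)\le R\sqrt{2G}+|\ell|\le3R\sqrt{8\delta}=\varepsilon .$$
The next test stops the algorithm. ∎

## Appendix C. Kernels and counterexamples

### C.1. Proof of Proposition 4.1

1\. For $d>1$, the map $(\mathbf m,d)\mapsto\|\mathbf m-\mathbf s\|^d$ is $C^1$, including at $\mathbf m=\mathbf s$. The kernel is thus $C^1$. It is definable in the real exponential field, which is o-minimal [19].

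2\. The inequality of Łojasiewicz [2, Theorem 6.4] bounds a nonnegative analytic function on a compact semialgebraic set from below by a constant times a power of the distance to its zero set. Applied to $1-\eta$, it gives (2.1). On a compact interval, an analytic function that is not identically zero has finitely many zeros.

3\. We use Tougeron's theorem [16] in the following form. Given $D$ and $S$, there is $q$ such that, for each $1\le j\le D$, the space of $q$-jets of functions at $0\in\mathbb R^j$ contains an algebraic set $\Sigma_j$ of codimension greater than $D+S$ with this property: if the jet of a smooth germ $f$ is not in $\Sigma_j$, the ideal generated by its partial derivatives contains all monomials of degree $q$. Such a germ satisfies $|\nabla f(x)|\ge c_1|x|^q$ near $0$, for some $c_1>0$.

Let $F$ be a face of $\mathcal D$ of dimension $j\ge1$, possibly $\mathcal D$ itself, with affine hull $A_F$. Consider the map that sends $(Q,p,z)$, with $p\ne0$ and $z\in A_F$, to the $q$-jet at $z$ of the restriction of $\langle p,\varphi_0+Q\rangle$ to $A_F$. It is affine and onto in $Q$, hence a submersion. The preimage of $\Sigma_j$ is therefore a finite union of manifolds of codimension greater than $D+S$. Since $(p,z)$ has at most $D+S$ coordinates, the projection of this preimage on the variable $Q$ is a null set. Take $Q$ outside these finitely many null sets.

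Let $f=1-\eta_\lambda\ge0$ on one copy of $\mathcal D$, and suppose $f(z)=0$. The corresponding vector $p$ is then nonzero. Every $\theta\ne z$ in $\mathcal D$ close to $z$ lies in the relative interior of a face $F$ that contains $z$, and $N(\theta)$ is orthogonal to $F$. Hence $|\nabla f|_{\mathcal D}(\theta)\ge c_1|\theta-z|^q$ near $z$.

Fix $0<c_2<2^{-q}c_1$. For $\rho=|\theta-z|$ small and positive, let $\theta'$ minimize $f+c_2\rho^q|\cdot-\theta|$ on $\mathcal D$. The slope of $f$ at $\theta'$ is at most $c_2\rho^q$, so $|\theta'-\theta|>\rho/2$. Comparing the values at $\theta$ and $\theta'$ gives $f(\theta)\ge c_2\rho^{q+1}/2$. The zeros of $f$ are thus isolated, and compactness gives (2.1) with $m=q+1$. ∎

### C.2. Proof of Proposition 4.2

In the first two examples, $\lambda=1$, $\mathbf y=(5,4)$ and $\gamma(x)=(1-x^2,1+x)$. We put $x_j=\alpha(-\frac12)^j$ for $j\ge0$, with $\alpha>0$ small.

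1\. Take $\varphi=\gamma$ on $[-\alpha/2,\alpha]$. The measure $4\delta_0$ has residual $(1,0)$ and certificate $1-x^2$. It is thus the unique solution, and the certificate is non-degenerate. All correlations below are positive on the domain, so only positive atoms occur.

The function $\langle\mathbf y,\gamma(x)\rangle=9+4x-5x^2$ is increasing on the domain, so the first atom is $x_0$. Its weight is $4-2\alpha+O(\alpha^2)$, and the residual is $(1+2\alpha,-2\alpha)+O(\alpha^2)$. The next correlation is a concave parabola with vertex at $-\alpha+O(\alpha^2)$, so the second atom is $x_1$.

Suppose $x_j$ has just been inserted, with $j\ge1$, and put $a=x_{j-1}=-2x_j$ and $b=x_j$. The vector $r=(1,a+b)/((1+a)(1+b))$ satisfies
$$1-\langle r,\gamma(x)\rangle=\frac{(x-a)(x-b)}{(1+a)(1+b)}, \tag{C.1}$$
and $\mathbf y-r=(4-b,4+b)+O(b^2)$.

Consider the system $w_a\gamma(a)+w_b\gamma(b)=\mathbf y-r$. Subtract the first equation from the second and divide by $b$. The system becomes an $O(b)$ perturbation of $w_a+w_b=4$, $-2w_a+w_b=2$. Hence $(w_a,w_b)=(\frac23,\frac{10}3)+O(b)$, and both weights are positive.

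Since (C.1) is positive at all earlier atoms, this pair is the unique result of the weight fit. By (C.1), the excess is positive and is attained only at $(a+b)/2=x_{j+1}$. By induction, the algorithm of [9] inserts atoms forever and never starts a descent.

2\. Take $\mathcal D=[-\frac12,\frac12]$ and $\theta_j=1/(j+3)$. Let $\chi_j$ be rescaled copies of a smooth bump with values in $[0,1]$, equal to $1$ near $\theta_j$, with disjoint supports of width proportional to $(j+3)^{-2}$. The function $x(\theta)=\sum_jx_j\chi_j(\theta)$ is $C^\infty$, because $x_j$ decays exponentially. It takes its values in $[-\alpha/2,\alpha]$.

Let $h$ be a smooth function with values in $[0,\frac12]$ that vanishes exactly on the closed set $\{0\}\cup\{\theta_j:j\ge0\}$. Put
$$\varphi(\theta)=(1-h(\theta))\,\gamma(x(\theta)).$$
The measure $4\delta_0$ has certificate $(1-h)(1-x^2)$, which saturates only at $0$. It is again the unique solution.

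Each maximizer found in part 1 is one of the $x_j$, and the same maximal value is now attained only at $\theta_j$. Near $\theta_j$, we have $\varphi=(1-h)\gamma(x_j)$. Any measure with atoms near the current $\theta_j$ therefore has the same image as a measure on those $\theta_j$ with no larger mass. The result of each weight fit is thus a local minimizer in weights and positions, and the descents leave it in place. The run is that of part 1, and it is infinite.

3\. On $[-\frac12,\frac12]$, let
$$s(\theta)=\tfrac13|\theta|^m\big(2+\sin(3m\log|\theta|)\big),\qquad\varphi=(1-s,\theta),\qquad\mathbf y=(2,0),\qquad\lambda=1 .$$
The kernel has the stated regularity. The unique solution is $\delta_0$, and $1-\eta_\lambda=s\ge|\theta|^m/3$.

The function $2+\sin u+3\cos u$ changes sign, so $s'$ vanishes along a sequence $\theta_j\downarrow0$. Put equal weights at $\pm\theta_j$, and choose their common value optimally. The second coordinate of the residual is then zero, so $g_{\mu,\lambda}$ and its derivative vanish at both atoms. These measures have zero defect, while their gaps are positive and tend to $0$. ∎
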